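# Two Observations Can Replace Unbounded Beliefs in Stochastic Social Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the sequential learning model of Acemoglu, Dahleh, Lobel and Ozdaglar (2011), with two equally likely states, two actions and independent neighbourhoods, expanding observations yield asymptotic learning provided that private beliefs are unbounded. We show that an occasional second observation can replace this proviso. Call a network topology *universal* if it yields asymptotic learning for every informative signal structure and in every equilibrium. Any topology with expanding observations and at most one observation per agent can be made universal by redrawing each neighbourhood, with probability tending to zero, as a set of at most two agents. The number two is optimal. We also characterize learning on topologies with at most two observations in which second observations are rare, links are widely spread, and isolated agents are not too rare. Unless beliefs are unbounded, learning occurs there exactly when the probability that an agent's ancestry is a single chain tends to zero. One explicit topology in this class has error probability $O(n^{-1/7})$ for every signal structure.

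*Key words:* Social learning, Bounded beliefs, Random networks, Herding

*JEL Codes:* C72, D83, D85

## 1. INTRODUCTION

How much must people see of one another if a society is to learn from signals that are all weak? Seeing everything is not the answer. When every past action is public, agents may settle on the wrong choice (Banerjee, 1992; Bikhchandani, Hirshleifer and Welch, 1992), and only arbitrarily strong private signals exclude this outcome (Smith and Sørensen, 2000). The main theorem of Acemoglu, Dahleh, Lobel and Ozdaglar (2011, Theorem 2; henceforth ADLO) carries the positive result to networks. If private beliefs are unbounded, learning needs only *expanding observations*, meaning that late agents are likely to see late agents.

Unbounded beliefs exclude every signal with finitely many values, and the known ways of dispensing with them have a price. ADLO's Theorem 4, as corrected by Chen (2026), covers all signals but needs infinitely many agents who see the entire history. Chen (2026) and Sugano (2026) construct deterministic networks that learn from bounded beliefs, but these must be fitted to the signals. We ask whether a single topology with small neighbourhoods can work for all signals and all equilibria. We call a topology with the latter property *universal*.

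To fix ideas, think of farmers choosing between two seed varieties. A typical farmer sees the field of one earlier planter. A few see two fields, and still fewer see none. A farmer who sees two different choices can make good use of even weak evidence of her own. The danger is that disagreement dies out before the right variety has spread. We identify networks in which this cannot happen.

Our results are stated in three theorems. The first concerns *branching observations*: the probability that an agent's ancestry is a single chain tends to zero. Theorem 1 shows that, on any topology, this property is necessary for learning unless beliefs are unbounded.

Theorem 2, the central result, shows that branching is also sufficient, for all signals and equilibria, on a class of topologies with at most two observations per agent. The class is defined by three conditions on link probabilities. Second observations are rare, links are spread over many predecessors, and the probability of seeing nobody is at least of the order of the squared probability of a second observation. Uniform sampling provides examples with a sharp threshold for learning. When agents sample the recent past, the error can fall at a polynomial rate whose exponent does not depend on the signals.

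Theorem 3 returns to ADLO's hypothesis. Any topology with expanding observations and at most one observation per agent is a vanishing perturbation of a universal topology with at most two. If the perturbation may use large neighbourhoods, the restriction on the original topology can be dropped. Up to vanishing perturbations, expanding observations therefore characterize learning from arbitrary signals.

The two closest papers are Chen (2026) and Sugano (2026). Chen shows that ADLO's Theorems 3(c) and 4 are incorrect as published; we use neither. His deterministic network has bounded neighbourhoods, but it is built for a given symmetric binary signal and tie-breaking rule, and the bound depends on the signal. Sugano covers every bounded signal structure and every equilibrium, using growing neighbourhoods. He also proves that no deterministic topology is universal. Our topologies are thus necessarily stochastic, and by Theorem 1 their maximal neighbourhood size is the smallest possible. Other extensions of ADLO's theorem allow correlated neighbourhoods (Lobel and Sadler, 2015) or general states and preferences (Kartik, Lee, Liu and Rappoport, 2024). With bounded beliefs, their general guarantees fall short of complete learning.

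Several of our ingredients have earlier sources. The use of agents who see nobody goes back to Sgroi (2002) and ADLO. The gain from seeing two conflicting actions is the mechanism of Banerjee and Fudenberg (2004), whose continuum of agents makes aggregate behaviour evolve deterministically. Lu, Chong, Lu and Gao (2024) use two observations in finite butterfly networks to make the average error small. Heller and Mohlin (2018) study how small samples limit the lasting effect of initial conditions under fixed decision rules. Our task is to control aggregate randomness in a single infinite sequence of agents whose rules depend on time and on their neighbours' identities. For this we compare two independent runs of the society by their odds ratio. That stochastic linear maps do not increase this ratio is classical (Birkhoff, 1957). The new step is that a rarely used rule with two inputs increases it only to second order.

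Section 2 sets out the model and Section 3 the facts about equilibrium that we need. Section 4 states the results, Section 5 concludes, and Appendix A gives the proofs.

## 2. MODEL

The model is ADLO's. A state $\theta\in\{0,1\}$ is drawn uniformly. Agents $n=1,2,\dots$ act in order. Agent $n$ chooses $x_n\in\{0,1\}$ and earns one if $x_n=\theta$ and zero otherwise. Given $\theta$, the private signals $s_n$ are independent with law $\mathbb F_\theta$. A *signal structure* is a pair $(\mathbb F_0,\mathbb F_1)$ of distinct, mutually absolutely continuous laws.

Agent $n$ sees her signal, her neighbourhood $B(n)\subseteq\{1,\dots,n-1\}$, and the action of each member of $B(n)$ together with that member's identity. She does not see anyone else's neighbourhood. Neighbourhoods are independent of each other, of the state and of the signals. Their laws $\{\mathbb Q_n\}$ form the *topology*, which is common knowledge. We write $a_n=\mathbb Q_n(\emptyset)$ for the probability that $n$ is *isolated*.

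**Example 1 (Window sampling).** Each sufficiently late agent $n$ sees nobody with probability $a_n$, two agents with probability $f_n$, and one agent otherwise. Given its size, her neighbourhood is a uniformly random subset of her $W_n$ most recent predecessors. The finitely many earlier agents have arbitrary neighbourhoods of size at most two.

## 3. EQUILIBRIUM STRATEGIES

### 3.1. *Equilibrium and universal topologies*

An *equilibrium* is a pure strategy perfect Bayesian equilibrium, with ties broken in any way. We write $\mathbb P$ for the law it induces, $\mathbb P_\theta$ for this law given the state, and

$$e_n=\mathbb P(x_n\ne\theta),\qquad e_n(B)=\mathbb P(x_n\neq\theta\mid B(n)=B).$$

**Definition 1.** *Asymptotic learning* occurs if $e_n\to0$. A topology is *universal* if asymptotic learning occurs for every signal structure and in every equilibrium.

Let $p(s)=\mathbb P(\theta=1\mid s_n=s)$ be the private belief. Beliefs are *unbounded* if the support of $p(s_n)$ contains both 0 and 1, and *bounded* if it contains neither. A topology has *expanding observations* if $\max B(n)\to\infty$ in probability, where $\max\emptyset=0$.

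We use two results of ADLO. Without expanding observations, no equilibrium has asymptotic learning (their Theorem 1). With expanding observations and unbounded beliefs, every equilibrium does (their Theorem 2).

### 3.2. *Individual decisions*

Let $S^+=\{p>1/2\}$ and $S^-=\{p<1/2\}$. Our sufficiency proofs involve the signals only through the positive constants

$$\tau=\mathbb F_1(S^+)-\mathbb F_0(S^+),\qquad c=\min_{\theta}\min\{\mathbb F_\theta(S^+),\mathbb F_\theta(S^-)\}.$$

For a fixed state, let $h_{n,B}(x_B)$ be the probability, over her signal, that $n$ chooses 1 when she has neighbourhood $B$ and sees $x_B$. We extend $h_{n,B}$ to $[0,1]^B$ so that it is affine in each coordinate.

**Proposition 1.** *In any equilibrium, the following hold for all neighbourhoods of positive probability.*

*(a) $e_n(B)\le(1-\tau)/2$, and $e_n(B)\le e_i$ for each $i\in B$.*

*(b) $e_n(\{i,j\})\le \frac12(e_i+e_j)-\frac\tau4\,\mathbb P(x_i\ne x_j)$.*

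*(c) In each state, $c\le h_{n,\emptyset}\le1-c$. The map $h_{n,\{i\}}$ is non-decreasing, with $h_{n,\{i\}}(0)\le1-c$ and $h_{n,\{i\}}(1)\ge c$.*

Part (b) converts disagreement into accuracy. We shall need no further information about how an agent responds to two actions.

## 4. MAIN RESULTS

### 4.1. *Branching observations*

The *ancestors* of an agent are her neighbours, their neighbours, and so on. Let $\chi_n$ be the probability that $n$ and all her ancestors have at most one neighbour each. Then

$$\chi_n=a_n+\sum_i\mathbb Q_n(\{i\})\chi_i .$$

**Definition 2.** A topology has *branching observations* if $\chi_n\to0$.

**Theorem 1.** *Suppose that private beliefs are not unbounded. If asymptotic learning occurs in some equilibrium, the topology has branching observations.*

This extends ADLO's Theorem 3(b), which treats the case $\chi_n\equiv1$. In particular, no topology with $|B(n)|\le1$ for all $n$ is universal.

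### 4.2. *Asymptotic learning with arbitrary private beliefs*

Consider a topology with $|B(n)|\le2$ for all $n$. Let $\eta_n$ be the least non-negative number such that

$$\sum_{j\ne i}\mathbb Q_n(\{i,j\})\le\eta_n\,\mathbb Q_n(\{i\})\quad\text{for all } i,$$

with $\eta_n=\infty$ if there is none. It bounds the odds that an agent who sees $i$ also sees someone else. Let $\delta_n$ be the largest of the probabilities $\mathbb Q_n(i\in B(n))$ and, where defined, $\mathbb Q_n(i\in B(n)\mid j\in B(n))$ for $i\ne j$.

**Definition 3.** A topology is *sparse* if $|B(n)|\le2$ for all $n$ and $\eta_n\to0$. It is *diffuse* if $a_n>0$ for large $n$ and $\delta_n\log n=o(a_n^2)$.

Neither condition requires uniform sampling. Some agents may be far more visible than others, and the two members of a pair may tend to come from the same community.

**Theorem 2.** *Let the topology be sparse and diffuse, with $\eta_n^2=O(a_n)$. For any signal structure and any equilibrium, asymptotic learning occurs if and only if at least one of the following holds:*

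*(i) the topology has branching observations;*

*(ii) the topology has expanding observations and private beliefs are unbounded.*

*In particular, the topology is universal if and only if it has branching observations.*

The substance is the sufficiency of (i). By Proposition 1(b), we must show that agents keep disagreeing for as long as they keep making mistakes. Fix the state and run the society twice, independently. Compare the odds that agent $n$ chooses 1, given the history, in the two runs. Single observations cannot drive these odds apart. Second observations drive them apart only at a rate of order $\eta_n^2$, whatever rules the agents use. Isolated agents pull them together at a rate of order $a_n$, and diffuseness makes sampling noise negligible by comparison.

The ratio of the two odds therefore stays bounded, so the runs cannot settle on opposite actions. Since the right action always has probability at least $\tau$, errors must then show up as disagreement within a run.

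The condition $\eta_n^2=O(a_n)$ can be relaxed by discounting the branch points. Given a non-increasing sequence $\rho_n\in(0,1]$, define

$$\chi^\rho_n=a_n+\sum_i\mathbb Q_n(\{i\})\chi^\rho_i+(1-\rho_n)\sum_{i<j}\mathbb Q_n(\{i,j\})\frac{\chi^\rho_i+\chi^\rho_j}{2}.\tag{1}$$

For $\rho\equiv1$ this is $\chi_n$.

**Proposition 2.** *A sparse and diffuse topology is universal if $\rho_n\eta_n^2=O(a_n)$ and $\chi_n^\rho\to0$ for some such sequence $\rho$.*

For window sampling we obtain a threshold: second observations must be more common than isolation.

**Corollary 1.** *Consider Example 1 with $\beta>0$ and either*

*(a) $W_n=n-1$, $a_n=(\log n)^{-\alpha}$, $f_n=(\log n)^{-\beta}$ and $0<\alpha\le1$; or*

*(b) $W_n=\lceil n^{2/3}\rceil$, $a_n=n^{-\alpha}$, $f_n=n^{-\beta}$ and $0<\alpha<1/3$.*

*If $\beta<\alpha$, the topology is universal. If $\beta\ge\alpha$ and beliefs are not unbounded, learning fails in every equilibrium. In case (b) with $\beta<\alpha$, for every signal structure and every $\zeta<\min\{\beta,\alpha-\beta\}$, we have $e_n=O(n^{-\zeta})$ uniformly over equilibria.*

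The choice $\alpha=0.3$ and $\beta=0.15$ in (b) gives the rate $O(n^{-1/7})$. In all these examples the expected number of observations tends to one.

Some spreading of links is indispensable.

**Proposition 3.** *Example 1 with $W_n=2$, $a_n=n^{-1/4}$ and $f_n=n^{-1/8}$ is sparse, has branching observations, and satisfies $\eta_n^2=O(a_n)$. With bounded beliefs, learning fails in every equilibrium.*

### 4.3. *Expanding observations without unbounded beliefs*

Many familiar topologies, such as the one in which everybody sees her immediate predecessor, are far from diffuse. Our method nevertheless applies to small perturbations of them.

**Definition 4.** A topology $\{\mathbb Q'_n\}$ is a *vanishing perturbation* of $\{\mathbb Q_n\}$ if the total variation distance between $\mathbb Q_n'$ and $\mathbb Q_n$ tends to zero.

**Theorem 3.** *(a) Every topology with expanding observations and $|B(n)|\le1$ for all $n$ has a universal vanishing perturbation with $|B(n)|\le2$ for all $n$.*

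*(b) An arbitrary topology has a universal vanishing perturbation if and only if it has expanding observations.*

The perturbation depends only on the original topology. For (a), we divide the agents into long blocks and arrange for each block to act like one agent of Corollary 1(b). Part (a) also applies to any topology with expanding observations once each agent is restricted to her most recent neighbour. Part (b) is easier. It lets a few agents see the whole history, and it adapts the idea of ADLO's Theorem 4 and Chen's (2026, Theorem 3) correction of it.

## 5. CONCLUSION

Learning from arbitrary signals requires neither large neighbourhoods nor a network fitted to the signals. On the topologies studied here, rare isolated agents keep disagreement alive, and somewhat less rare agents with two neighbours turn it into accuracy.

We have not characterized all universal topologies. Our conditions do not contain those of Chen's corrected theorem, which allows far fewer isolated agents in exchange for observation of the full history. We also leave open whether sparsity can be dropped from Theorem 2. A proof would have to use more about equilibrium than ours does, because alternating AND and OR rules can preserve an initial bit despite noise (Makur, Mossel and Polyanskiy, 2020).

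## APPENDIX A: PROOFS

### *Proof of Proposition 1*

(a) The agent can choose 1 exactly on $S^+$, or she can copy $i$. Her neighbourhood is independent of the state, her signal and the earlier actions.

(b) Consider a guess that equals 1 with probability

$$\tfrac12+\tfrac12\Big(\mathbf 1_{S^+}(s_n)-\tfrac12\big(\mathbb F_0(S^+)+\mathbb F_1(S^+)\big)\Big)\in[0,1].$$

It is wrong with probability $\frac12-\frac\tau4$ in each state. Follow $i$ and $j$ when they agree, and use this guess otherwise. The resulting error is

$$\mathbb P(x_i=x_j\ne\theta)+\big(\tfrac12-\tfrac\tau4\big)\mathbb P(x_i\neq x_j),$$

which equals the stated bound. An optimal rule does at least as well.

(c) An isolated agent chooses 1 on $S^+$ and 0 on $S^-$. By (a), $\mathbb P_1(x_i=1)-\mathbb P_0(x_i=1)=1-2e_i>0$, so each value of $x_i$ strictly favours the corresponding state. An agent who sees only $i$ therefore chooses 1 if $x_i=1$ and $s_n\in S^+$, and chooses 0 if $x_i=0$ and $s_n\in S^-$. For almost every signal, if 1 is optimal after $x_i=0$, it is strictly optimal after $x_i=1$. ∥

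### *Proof of Theorem 1*

By symmetry, assume that $p(s_n)$ is almost surely bounded away from 0. Under asymptotic learning, $\mathbb P_1(x_i=1)\to1$ and $\mathbb P_0(x_i=1)\to0$. Hence there is $K$ such that an agent who sees only $x_i=1$, with $i\ge K$, chooses 1 almost surely.

Condition on $\theta=0$ and on neighbourhoods for which $n$ and her ancestors form a chain. With probability at least $c^K$, the first $K$ members of the chain (all of them, if there are fewer) have signals in $S^+$. They all choose 1, as in the proof of Proposition 1(c). Every later member sees an agent of index at least $K$, and so chooses 1 as well. Thus $e_n\ge c^K\chi_n/2$, which forces $\chi_n\to0$. ∥

### *Proofs of Proposition 2 and Theorem 2*

We use five lemmas. Points $z=(y,y')\in[0,1]^2$ represent probabilities in two runs, and operations on them are coordinatewise. For $k>0$ put $\gamma=\sqrt{k(1+k)}$ and

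$$\Gamma_k(y,y')=\sqrt{(y+k)(1-y'+k)}-\gamma,$$

$$L_k=\{(y,y')\in[0,1]^2:\ \Gamma_k(y,y')\ge0,\ \Gamma_k(y',y)\ge0\}.$$

Expanding the product shows that

$$\Gamma_k(y,y')\ge0\iff y'(1-y)\le(1+1/k)\,y(1-y').\tag{A1}$$

So $L_k$ contains the diagonal and grows as $k$ decreases. It is convex because $\Gamma_k$ is concave, and it is invariant under $z\mapsto1-z$. Every affine map of $[0,1]$ into itself is a convex combination of $y$, $1-y$, $0$ and $1$. Such a map, applied to both coordinates, therefore preserves $L_k$. Finally,

$$\Gamma_k\ge\ell-\gamma\quad\text{on }[\ell,1-\ell]^2.\tag{A2}$$

**Lemma A1.** *Let $z_1,z_2\in L_k$, $0\le t\le1$ and $|v|,|w|\le t/2$. Then*

$$z=\tfrac12(z_1+z_2)+v\,z_1(1-z_2)+w\,z_2(1-z_1)$$

*lies in $[0,1]^2$ and satisfies $\Gamma_k(z)\ge-\gamma t^2$.*

*Proof.* By concavity it suffices to treat the four extreme values of $(v,w)$. If $v=-w$, then $z$ is a convex combination of $z_1$ and $z_2$.

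Let $v=w=s/2$ with $s=\pm t$. Write $z_i=(y_i,y_i')$ and $z=(y,y')$. The map defining each coordinate of $z$ is a mixture of the average with either $y_1y_2$ or $y_1+y_2-y_1y_2$. It takes values in $[0,1]$ and is non-decreasing in both arguments. Since $\Gamma_k$ decreases in $y'$, we may raise each $y_i'$ until $\Gamma_k(z_i)=0$. With $U_i=y_i+k$, this gives

$$y_i'=\frac{(1+k)y_i}{U_i},\qquad 1-y_i'=\frac{k(1-y_i)}{U_i},\qquad 1-y_i'+k=\frac{\gamma^2}{U_i}.$$

Let $d=y_1(1-y_2)+y_2(1-y_1)$. The same expression in the primed variables equals $\gamma^2d/(U_1U_2)$. Hence

$$y+k=\frac{U_1+U_2+sd}{2},\qquad 1-y'+k=\gamma^2\,\frac{U_1+U_2-sd}{2U_1U_2}.$$

Since $0\le d\le U_1+U_2$,

$$(y+k)(1-y'+k)=\gamma^2\,\frac{(U_1+U_2)^2-t^2d^2}{4U_1U_2}\ge\gamma^2(1-t^2).$$

The claim follows from $\sqrt{1-t^2}\ge1-t^2$. ∥

For the remaining lemmas, fix a sparse and diffuse topology and a non-increasing sequence $\rho_n\in(0,1]$ with $\rho_n\eta_n^2=O(a_n)$. When $n$ is understood, write $Q_i=\mathbb Q_n(\{i\})$ and $Q_{ij}=\mathbb Q_n(\{i,j\})$.

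Call a non-random map $T:[0,1]^{n-1}\to[0,1]$ *admissible for $\mathbb Q_n$* if

$$T(y)=a_nh_\emptyset+\sum_iQ_i\,h_i(y_i)+\sum_{i<j}Q_{ij}\,h_{ij}(y_i,y_j),$$

where each $h$ takes values in $[0,1]$ and is affine in each coordinate, and

$$c\le h_\emptyset\le1-c,\qquad h_i(0)\le1-c,\qquad h_i(1)\ge c.$$

Convex combinations of admissible maps are admissible.

**Lemma A2.** *Suppose that $a_n>0$, $\eta_n\le c$ and $\gamma(a_n+\eta_n^2/c^2)\le ca_n/2$. Let $T$ be admissible for $\mathbb Q_n$, let $z_i=(y_i,y_i')\in L_k$ for all $i<n$, and let $|r|,|r'|\le ca_n/2$. Then $(T(y)+r,\,T(y')+r')\in L_k$.*

*Proof.* We express the point as a convex combination. Write $h_i(y)=cy+(1-c)g_i(y)$. By admissibility, $g_i$ is an affine map of $[0,1]$ into itself. Let $g_{ij}$ be the affine map with $g_{ij}(0)=h_{ij}(0,0)$ and $g_{ij}(1)=h_{ij}(1,1)$. Comparing values at the four corners gives

$$h_{ij}(y_i,y_j)=\tfrac12\big(g_{ij}(y_i)+g_{ij}(y_j)\big)+v_{ij}\,y_i(1-y_j)+w_{ij}\,y_j(1-y_i),$$

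with $|v_{ij}|,|w_{ij}|\le1$.

Put $t=\eta_n/c$. If $t=0$ there are no pairs. Otherwise, for each pair $\{i,j\}$, remove weight $Q_{ij}/t$ from each of the terms $cQ_iz_i$ and $cQ_jz_j$. This is possible because $\sum_jQ_{ij}/t\le cQ_i$. Together with the last two terms of $Q_{ij}h_{ij}$, the removed parts form

$$\frac{2Q_{ij}}{t}\Big[\frac{z_i+z_j}{2}+\frac{tv_{ij}}2\,z_i(1-z_j)+\frac{tw_{ij}}2\,z_j(1-z_i)\Big].$$

Our point is now a convex combination of three kinds of points:

- the brackets above, at which $\Gamma_k\ge-\gamma t^2$ by Lemma A1;
- the points $z_i$, $g_i(z_i)$, $g_{ij}(z_i)$ and $g_{ij}(z_j)$, which lie in $L_k$;
- with weight $a_n$, the point $(h_\emptyset+r/a_n,\ h_\emptyset+r'/a_n)\in[c/2,1-c/2]^2$.

By concavity and (A2), its value of $\Gamma_k$ is at least $a_n(c/2-\gamma)-\gamma t^2\ge0$. Exchanging the two runs gives the other inequality defining $L_k$. ∥

In the next two lemmas, $(\xi_n)$ is a $\{0,1\}$-valued process adapted to a filtration $(\mathcal F_n)$, and $\pi_n=\Pr(\xi_n=1\mid\mathcal F_{n-1})$.

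**Lemma A3.** *If $T$ is admissible for $\mathbb Q_n$ and $\lambda>0$, then*

$$\Pr\big(|T(\xi)-T(\pi)|>5\lambda\sqrt{\delta_n}\big)\le8n\,e^{-\lambda^2/2}.$$

*Proof.* Let $m_i=\xi_i-\pi_i$. Let $\Delta_i$ be the slope of $h_i$. For $b\in\{0,1\}$, let $\Delta^b_{ij}$ be the slope in coordinate $i$ of the map attached to $\{i,j\}$ when coordinate $j$ equals $b$. All these slopes lie in $[-1,1]$. Define

$$M=\sum_iQ_i\Delta_im_i,\qquad M^-_{j,b}=\sum_{i<j}Q_{ij}\Delta^b_{ij}m_i,\qquad M^+_{j,b}=\sum_{i>j}Q_{ij}\Delta^b_{ij}m_i .$$

In each pair, replace $\xi$ by $\pi$ first in the earlier coordinate and then in the later one. This yields

$$T(\xi)-T(\pi)=M+\sum_j\Big[(1-\xi_j)M^-_{j,0}+\xi_jM^-_{j,1}+(1-\pi_j)M^+_{j,0}+\pi_jM^+_{j,1}\Big].$$

Each of these at most $4n$ sums is a combination of the martingale differences $m_i$ with non-random coefficients. The Euclidean norm of the coefficients is at most $\sqrt{\delta_n}$ for $M$. For $M^\pm_{j,b}$ it is at most $\sqrt{\delta_n}\,\mathbb Q_n(j\in B(n))$, because

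$$Q_{ij}\le\delta_n\,\mathbb Q_n(j\in B(n))\quad\text{and}\quad\sum_iQ_{ij}\le\mathbb Q_n(j\in B(n)).$$

By the Azuma–Hoeffding inequality, each sum exceeds $\lambda$ times its norm in absolute value with probability at most $2e^{-\lambda^2/2}$. If none does, then $|T(\xi)-T(\pi)|\le\lambda\sqrt{\delta_n}\,(1+2\,\mathbb E|B(n)|)\le5\lambda\sqrt{\delta_n}$. ∥

Say that $(\xi_n)$ *follows* the topology from time $n_0$ if, for all $n\ge n_0$,

$$\pi_n=G_n\big(T_n(\xi_1,\dots,\xi_{n-1})+r_n\big),\qquad |r_n|\le ca_n/4.\tag{A3}$$

Here $T_n$ is admissible for $\mathbb Q_n$, $G_n$ is a non-random affine map of $[0,1]$ into itself, and $r_n$ may be random. The terms $G_n$ and $r_n$ are needed only for Theorem 3.

**Lemma A4 (Persistence of disagreement).** *Suppose that $(\xi_n)$ follows the topology from time $n_0$. There are constants $A\in(0,1)$ and $N_0\le N_1$, and numbers $b_N\ge 0$ tending to zero faster than every power of $N$, such that*

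$$\Pr(\xi_i\ne\xi_j)\ge\tfrac12A\,\underline a_N\,\rho_j\,(\operatorname{Var}\xi_j-b_N)\qquad\text{for } j\ge N\ge N_1,\ i<j,$$

*where $\underline a_N=\min_{N_0\le n\le N}a_n>0$. These quantities depend only on the topology, $\rho$, $c$ and $n_0$.*

*Proof.* Choose $N_0\ge n_0$ so that $a_n>0$ and $\eta_n\le c$ for $n\ge N_0$. Choose $A\in(0,c/4]$ so that $A\rho_n\eta_n^2/c^2\le ca_n/4$ for $n\ge N_0$. Choose $N_1\ge N_0$ so that $N_0\delta_n\le ca_n/8$ for $n\ge N_1$.

Fix $N\ge N_1$. By Lemma A3, the event

$$E=\{|T_n(\xi)-T_n(\pi)|\le ca_n/8\ \text{ for all } n>N\}$$

fails with probability at most

$$b_N=\sum_{n>N}8n\exp\Big(-\frac{c^2a_n^2}{3200\,\delta_n}\Big),$$

where terms with $\delta_n=0$ are zero. Diffuseness gives the stated decay of $b_N$.

Take an independent copy $(\xi',\pi')$ with corresponding event $E'$. Define $z_n=(y_n,y_n')$ to be $(\frac12,\frac12)$ for $n<N_0$ and $(\pi_n,\pi_n')$ for $n\ge N_0$. Let $\gamma_n=A\underline a_N\rho_n$, and let $k_n>0$ solve $k_n(1+k_n)=\gamma_n^2$. The sets $L_{k_n}$ increase with $n$. We claim that on $E\cap E'$ we have $z_n\in L_{k_n}$ for every $n$.

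For $n<N_0$ the point is on the diagonal. For $N_0\le n\le N$, the map $T_n$ takes values in $[ca_n,1-ca_n]$. In both runs, the argument of $G_n$ in (A3) thus lies in $[ca_n/2,1-ca_n/2]$. Since $\gamma_n\le ca_n/4$, the claim follows from (A2) and invariance under $G_n$.

For $n>N$ we use induction. We have $|T_n(\pi)-T_n(y)|\le N_0\delta_n\le ca_n/8$. On $E$, the argument of $G_n$ therefore differs from $T_n(y)$ by at most $ca_n/2$, and likewise in the second run. The choice of $A$ gives $\gamma_n(a_n+\eta_n^2/c^2)\le ca_n/2$. Lemma A2 and invariance under $G_n$ complete the induction.

For $(y,y')\in L_k$, the two inequalities (A1) imply

$$y(1-y')+y'(1-y)\le2\sqrt{(1+1/k)\,y(1-y)\,y'(1-y')}\le\frac{1+k}{\gamma}\big[y(1-y)+y'(1-y')\big].$$

Apply this to $z_j$ on $E\cap E'$, noting that $k_j\le1$. Off that event the left side is at most one. Its expectation is $2\operatorname{Var}\xi_j$, so

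$$2\operatorname{Var}\xi_j\le\frac4{\gamma_j}\,\mathbb E[\pi_j(1-\pi_j)]+2b_N .$$

Finally, $\xi_i$ is $\mathcal F_{j-1}$-measurable, so $\Pr(\xi_i\ne\xi_j)\ge\mathbb E\min\{\pi_j,1-\pi_j\}\ge\mathbb E[\pi_j(1-\pi_j)]$. ∥

**Lemma A5.** *Assume also that $\chi^\rho_n\to0$. Let $(\xi_n)$ follow the topology under both $\mathbb P_0$ and $\mathbb P_1$. Suppose that $\varepsilon_n=\mathbb P(\xi_n\ne\theta)$ is at most $(1-\tau)/2$ and that, for all large $n$,*

$$\varepsilon_n\le a_n+\sum_iQ_i\,\varepsilon_i+\sum_{i<j}Q_{ij}\Big[\frac{\varepsilon_i+\varepsilon_j}2-\frac\tau4\,\mathbb P(\xi_i\ne\xi_j)\Big].\tag{A4}$$

*Then $\varepsilon_n\to0$.*

*Proof.* In each state, $\mathbb P_\theta(\xi_j\ne\theta)\le1-\tau$, so $\operatorname{Var}_\theta\xi_j\ge\tau\,\mathbb P_\theta(\xi_j\ne\theta)$. Fix a large $N$ and put

$$u_n=(\varepsilon_n-b_N/\tau)^+,\qquad \nu=A\underline a_N\tau^2/4\in(0,1).$$

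Averaging Lemma A4 over the states gives $\frac\tau4\mathbb P(\xi_i\ne\xi_j)\ge\frac\nu2\rho_ju_j$ for $j\ge N$ and $i<j$. Since $\rho$ is non-increasing, (A4) implies, for $n\ge N$,

$$u_n\le a_n+\sum_iQ_i\,u_i+\sum_{i<j}Q_{ij}\,\frac{u_i+(1-\nu\rho_n\mathbf 1_{j\ge N})u_j}{2}.\tag{A5}$$

Fix $K\ge N$ and let $U=\sup_{n\ge K}u_n$. By diffuseness there is $C$ with $a_n+K\delta_n\le Ca_n$ for all $n\ge K$. We show by induction that

$$u_n\le(1-\nu/2)U+C\chi^\rho_n\qquad(n\ge K).\tag{A6}$$

Neighbourhoods that are empty or contain an agent before $K$ contribute at most $Ca_n$ to (A5). The remaining singletons are covered by the induction hypothesis. For a remaining pair, the fraction in (A5) equals

$$(1-\rho_n)\frac{u_i+u_j}2+\rho_n\frac{u_i+(1-\nu)u_j}2\le\Big(1-\frac\nu2\Big)U+C(1-\rho_n)\frac{\chi_i^\rho+\chi_j^\rho}2 .$$

Summing and using (1) proves (A6).

Let $n\to\infty$ and then $K\to\infty$. We obtain $\limsup u_n\le(1-\nu/2)\limsup u_n$, so $u_n\to0$. Hence $\limsup\varepsilon_n\le b_N/\tau$ for every large $N$. ∥

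*Proof of Proposition 2.* Fix a signal structure and an equilibrium. In each state,

$$\mathbb P_\theta(x_n=1\mid x_1,\dots,x_{n-1})=\sum_B\mathbb Q_n(B)\,h_{n,B}(x_B).$$

By Proposition 1(c), this is (A3) for $\xi_n=x_n$, with $G_n$ the identity and $r_n=0$. Parts (a) and (b) of Proposition 1 supply the remaining hypotheses of Lemma A5. ∥

*Proof of Theorem 2.* Condition (i) is sufficient by Proposition 2 with $\rho\equiv1$, and condition (ii) by ADLO's Theorem 2. Conversely, suppose that learning occurs. If beliefs are unbounded, (ii) holds by ADLO's Theorem 1. Otherwise (i) holds by our Theorem 1. ∥

### *Proofs of Corollary 1 and Proposition 3*

*Proof of Corollary 1.* For large $n$ we have $\eta_n=2f_n/(1-a_n-f_n)$ and $\delta_n\le2/W_n$. Both topologies are therefore sparse and diffuse.

Write $\bar v_n$ for the average of a sequence $v$ over the window of $n$. We first show that, for $v_n\in[0,1]$,

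$$v_n\le(1-\lambda_n)\bar v_n+o(\lambda_n)\ \text{ with }\ a_n\le\lambda_n\le1\quad\Longrightarrow\quad v_n\to0.\tag{A7}$$

For $\epsilon>0$, the sequence $w_n=(v_n-\epsilon)^+$ eventually satisfies $w_n\le(1-a_n)\bar w_n$. In case (a) this gives $\bar w_{n+1}\le(1-a_n/n)\bar w_n$, and $\sum a_n/n=\infty$. In case (b), for large $n$, at least $n^{1/3}/3$ backward steps are needed to pass from $n$ to below $n/2$. Hence $w_n\le(1-n^{-\alpha})^{n^{1/3}/3}$. In both cases $w_n\to0$, which proves (A7).

If $\beta\ge\alpha$, then $\chi_n\ge a_n+(1-2a_n)\bar\chi_n$ for large $n$. Applying (A7) to $(\frac12-\chi_n)^+$ with $\lambda_n=2a_n$ gives $\liminf\chi_n\ge\frac12$. Theorem 1 then excludes learning.

If $\beta<\alpha$, take $\rho_n=\min\{1,a_n/f_n^2\}$ for large $n$ and $\rho_n=1$ before that. This sequence is non-increasing, $\rho_n\eta_n^2=O(a_n)$, and

$$\frac{a_n}{\rho_nf_n}=\max\Big\{\frac{a_n}{f_n},f_n\Big\}\to0 .$$

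Equation (1) reads $\chi_n^\rho=a_n+(1-a_n-\rho_nf_n)\bar\chi_n^\rho$. So (A7) gives $\chi_n^\rho\to0$, and Proposition 2 applies.

For the rate in case (b), note that $\rho_mf_m=m^{-\mu}$, where $\mu=\max\{\beta,\alpha-\beta\}<1/3$. Fix $\epsilon\in(0,1)$ with $\mu+\epsilon\alpha<1/3$. For large $n$, use (A5) for $\xi=x$ with $N=\lceil n^\epsilon\rceil$. Then $b_N=O(1/n)$, and $\lambda=\nu n^{-\mu}/2$ is of order $n^{-\mu-\epsilon\alpha}$. For $n/2\le m\le n$,

$$u_m\le(n/2)^{-\alpha}+(1-\lambda)\max_{m-W_m\le i<m}u_i .$$

Iterating,

$$e_n\le\frac{b_N}\tau+\frac{(n/2)^{-\alpha}}\lambda+(1-\lambda)^{n^{1/3}/3}=O\big(n^{-(\alpha-\mu)+\epsilon\alpha}\big).$$

Here $\alpha-\mu=\min\{\beta,\alpha-\beta\}$, the number $\epsilon$ is arbitrarily small, and no constant depends on the equilibrium. ∥

*Proof of Proposition 3.* We have $\eta_n\sim2f_n$ and $f_n^2=a_n$. Iterating $\chi_n\le a_n+(1-f_n)\max\{\chi_{n-1},\chi_{n-2}\}$ down to $n/2$ gives $\chi_n=O(n^{-1/8})$.

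Suppose that beliefs are bounded and learning occurs. Then every late agent who sees one action, or two equal actions, copies what she sees. With probability tending to one, the last isolated agent $k\le n$ satisfies $n/2\le k<n$. Given $k$, the event $B(k+1)=\{k\}$ has probability tending to $1/2$, and independently $k$ errs with probability at least $c$. When both happen, all of $k,\dots,n$ err. So $\liminf e_n\ge c/2$, a contradiction. ∥

### *Proof of Theorem 3*

Vanishing perturbations preserve expanding observations. The "only if" part of (b) therefore follows from ADLO's Theorem 1. For the rest, assume expanding observations.

*Step 1: Blocks.* Choose non-decreasing integers $K_n\to\infty$, with $1\le K_n<n$ for $n\ge2$, so slowly that $\mathbb Q_n(\max B(n)<K_n)\to0$. Whenever $\max B(n)<K_n$, replace $B(n)$ by $\{n-1\}$. This is a vanishing perturbation, so we may assume that $\phi(n)=\max B(n)\ge K_n$ always. Call $n,\phi(n),\phi(\phi(n)),\dots$ the *path* from $n$.

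Choose $d_m$ with $(1-\frac1{m+1})^{d_m}\le m^{-2}$. Set $t_0=0$ and $t_1=1$. For $m\ge2$, choose $t_m\ge t_{m-1}+m^4$ so large that the first $d_m$ agents on any path from any $n\ge t_m$ come after $t_{m-1}$. This is possible because $K_n\to\infty$. Block $m$ is $I_m=\{t_{m-1}+1,\dots,t_m\}$.

Independently of everything else, each agent in $I_m$ is *reset* with probability $1/m$. Her neighbourhood is then redrawn from a law specified below. This is again a vanishing perturbation. Fix a signal structure and an equilibrium of the new topology, and let $H_m$ be the largest error probability of an agent in $I_m$ conditional on being reset. Proposition 1(a) gives

$$e_n\le \tfrac1mH_m+\big(1-\tfrac1m\big)\,\mathbb E\,e_{\phi(n)}\qquad(n\in I_m,\ m\ge2).$$

Iterating along the first $d_m$ agents of the path, we obtain for $m\ge2$

$$e_{t_m}\le H_m+m^{-2},\qquad e_n\le\max\{H_m,H_{m+1}\}+m^{-2}\quad(n\in I_{m+1}).\tag{A8}$$

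It remains to choose reset laws for which $H_m\to0$.

*Step 2: Part (a).* Let $\{\mathbb R_m\}$ be a topology from Corollary 1(b) with $\alpha=1/4$ and $\beta=1/8$. It satisfies the hypotheses of Proposition 2 with $\rho\equiv1$. In this step, $a_m$ denotes $\mathbb R_m(\emptyset)$. A reset agent in $I_m$ draws $B$ from $\mathbb R_m$ and observes $\{t_i:i\in B\}$. Every neighbourhood then has at most two members.

Let $\xi_m=x_{t_m}$, and let $\mathcal F_m$ be generated by $x_1,\dots,x_{t_m}$. We claim that $(\xi_m)$ follows $\{\mathbb R_m\}$ in each state. Given $\mathcal F_{m-1}$, a reset agent $k\in I_m$ chooses 1 with probability $T^{(k)}(\xi)$, where $T^{(k)}$ is admissible for $\mathbb R_m$ by Proposition 1(c).

Condition also on the original links and the reset decisions in $I_m$, which are independent of $\mathcal F_{m-1}$. Except with probability at most $m^{-2}$, the path from $t_m$ meets a reset agent in $I_m$. Let $k$ be the first one met. Each agent met before $k$ sees only the next agent on the path. So $\xi_m=1$ with probability $G(T^{(k)}(\xi))$, where $G$ is the composition of these agents' response maps. By Proposition 1(c), $G$ is an affine map of $[0,1]$ into itself with slope $s\ge0$. In the exceptional case, put $k=t_m$ and let $G$ be the identity.

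Let $\mathbb E^*$ denote the average over these links and reset decisions. Then

$$\big|\pi_m-\mathbb E^*[G(T^{(k)}(\xi))]\big|\le m^{-2}.$$

Agent $t_m$ is herself reset with probability $1/m$, in which case $s=1$. Hence $\bar s=\mathbb E^*s\ge1/m$. Define

$$G_m=\mathbb E^*G,\qquad T_m=\mathbb E^*[s\,T^{(k)}]/\bar s .$$

The map $G_m$ is affine with slope $\bar s$. The map $T_m$ is a convex combination of admissible maps, and $\mathbb E^*[G\circ T^{(k)}]=G_m\circ T_m$. Thus (A3) holds with $|r_m|\le m^{-2}/\bar s\le1/m$, which is at most $ca_m/4$ for large $m$. This proves the claim.

Bound $H_m$ by parts (a) and (b) of Proposition 1, and substitute in the first inequality of (A8). An isolated agent errs with probability at most $1/2$, and $a_m/2+m^{-2}\le a_m$ for large $m$. So (A4) holds for $\varepsilon_m=e_{t_m}$ and the topology $\{\mathbb R_m\}$. Lemma A5 gives $e_{t_m}\to0$. Since $\{\mathbb R_m\}$ has expanding observations, Proposition 1(a) now gives $H_m\to0$.

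*Step 3: Part (b).* Let a reset agent in $I_m$ see nobody with probability $1/m$ and the whole history otherwise. In the new topology $a_k=m^{-2}$ for $k\in I_m$. Since $|I_m|\ge m^4$, we have $V_n=\sum_{k<n}a_k^2\to\infty$.

Let $\pi_k^\theta=\mathbb P_\theta(x_k=1\mid x_1,\dots,x_{k-1})$. The same histories have positive probability in the two states. After any such history and for any neighbourhood, the agent applies a threshold to her private belief, so she is at least as likely to choose 1 in state 1 as in state 0. If she is isolated, the difference is $\tau$. Hence $\pi_k^1-\pi_k^0\ge\tau a_k$.

An agent who sees the whole history can compute

$$Z_n=\sum_{k<n}a_k(x_k-\pi^0_k).$$

In state 0 this has mean zero and variance at most $V_n$. In state 1 it is at least $\tau V_n$ plus a variable with mean zero and variance at most $V_n$. By Chebyshev's inequality, choosing 1 exactly when $Z_n>\tau V_n/2$ has error at most $4/(\tau^2V_n)$. Therefore

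$$H_m\le\frac1m+\frac4{\tau^2V_{t_{m-1}+1}}\to0 .$$

In both parts, (A8) gives $e_n\to0$. The construction depends on neither the signal structure nor the equilibrium, so the perturbed topology is universal. ∥
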